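# Viscosity and Mann iterations in uniformly smooth Banach spaces without uniform convexity: counterexamples and weak convergence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai proved that a viscosity algorithm converges strongly in $q$-uniformly smooth Banach spaces, with no convexity assumption on the norm. We show that the viscosity term cannot be removed or made summable, even if only weak convergence is required. We construct a 2-uniformly smooth renorming of Hilbert space, locally uniformly rotund and uniformly rotund in every direction, and a nonexpansive self-mapping with a unique fixed point for which demiclosedness, weak convergence of Mann iterates and the mean ergodic theorem all fail. We then prove that all three hold for nonexpansive self-mappings of closed convex sets in every uniformly smooth, weakly uniformly rotund space, under the usual assumptions on fixed points and step sizes. As applications, we obtain a weak convergence theorem for a system of variational inequalities, and a divergent projection method for an inverse strongly accretive operator in a 2-uniformly smooth space that is not strictly convex.

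**MSC:** 47H09; 47H10; 47J25; 46B20

**Keywords:** weak convergence; demiclosedness; variational inequality; viscosity algorithm; uniformly smooth Banach space; weak uniform rotundity

## 1 Introduction

Let $X$ be a real smooth Banach space with normalized duality mapping $j$, and put $j_q(x)=\|x\|^{q-2}j(x)$ for $q>1$, with $j_q(0)=0$. Throughout, $C\subset X$ is nonempty, closed and convex, $F(S)$ is the fixed point set of a mapping $S$, and $\rightharpoonup$ denotes weak convergence.

A mapping is *nonexpansive* if it is 1-Lipschitz, and a *contraction* if it has a Lipschitz constant less than 1. For $S:C\to C$, we call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x=Sx$.

An operator $A:C\to X$ is *$\alpha$-inverse strongly accretive* (of order $q$), where $\alpha>0$, if
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\quad \forall x,y\in C.$$
A mapping $T:C\to C$ is a *$\delta$-strict pseudocontraction*, $0<\delta<1$, if $I-T$ satisfies this inequality with $\alpha=\delta$.

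Aoyama *et al.* [1] studied the problem of finding $x^*\in C$ with
$$\langle Ax^*,j(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
They assumed that $A$ is inverse strongly accretive of order 2 and that there is a sunny nonexpansive retraction $Q_C$ of $X$ onto $C$. For solvable problems and suitable parameters, they proved weak convergence of
$$x_{n+1}=\beta_nx_n+(1-\beta_n)Q_C(x_n-\lambda_nAx_n)\tag{1.2}$$
when $X$ is 2-uniformly smooth *and uniformly convex*.

Cai [2] treated a Banach space version of the system of two variational inequalities of Ceng *et al.* [3]. Its solutions correspond to the fixed points of
$$G=Q_C(I-\lambda A)Q_C(I-\mu B).$$
Given also a strict pseudocontraction $T$, his algorithm is the case $S=((1-\theta)I+\theta T)G$ of
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSx_n,\quad n\ge1.\tag{1.3}$$
Here and below, $f:C\to C$ is a contraction, $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\alpha_n+\beta_n+\gamma_n=1$. Assuming that $F(S)\ne\emptyset$, that
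$$\alpha_n\to0,\qquad0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\tag{1.4}$$
and that $\sum\alpha_n=\infty$, he obtained strong convergence in every $q$-uniformly smooth space [2, Theorem 3.1]. His Theorem 4.3 covers an arbitrary nonexpansive $S$.

Thus the viscosity term $\alpha_nf(x_n)$ appears to bring two gains: convergence becomes strong, and uniform convexity is no longer needed. The first gain is real, by the Hilbert space example of Genel and Lindenstrauss [4]; see Bauschke and Tung [5] for recent examples involving Cesàro means. We examine the second. Does (1.3) still converge weakly when $\sum\alpha_n<\infty$, and in particular when it is the Mann iteration, $\alpha_n=0$?

The classical results do not decide this. Browder's demiclosedness principle [6] assumes uniform convexity. Reich's theorem on Mann iterates [7] assumes uniform convexity and a Fréchet differentiable norm, as do the extensions [7, 8] of Baillon's mean ergodic theorem [9]. García Falset *et al.* [10] replaced differentiability by the Kadec–Klee property of the dual but retained uniform convexity. The other classical hypothesis, Opial's condition [11], fails already in $L_4[0,1]$.

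In this paper, we show that the answer is negative, even in a 2-uniformly smooth space that is locally uniformly rotund and uniformly rotund in every direction (Theorem 3.1). We then show that weak uniform rotundity, which lies between the last property and uniform convexity, restores the three classical theorems for self-mappings in uniformly smooth spaces (Theorems 3.3–3.5). Section 4 gives the corresponding results for variational inequalities. To our knowledge, both the counterexamples and the positive theorems are new.

## 2 Preliminaries

The modulus of smoothness of $X$ is
$$\rho_X(\tau)=\sup\{\tfrac12(\|u+\tau v\|+\|u-\tau v\|)-1:\|u\|\le1,\ \|v\|\le1\}.$$
By convexity, requiring $\|u\|=1$ gives the same value. The space is *uniformly smooth* if $\rho_X(\tau)=o(\tau)$ as $\tau\to0$, and *$q$-uniformly smooth* if $\rho_X(\tau)\le c\tau^q$ for some $c$. A 2-uniformly smooth space is $q$-uniformly smooth for every $q\in(1,2]$.

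Consider sequences with
$$\|x_n\|=\|x_n'\|=1,\qquad\|x_n+x_n'\|\to2.\tag{2.1}$$
The space is *uniformly convex* if (2.1) implies $x_n-x_n'\to0$. We use three weaker properties:

- *weakly uniformly rotund* (WUR): (2.1) implies $x_n-x_n'\rightharpoonup0$;
- *uniformly rotund in every direction* (URED): (2.1) implies $x_n-x_n'\to0$ whenever all the differences are multiples of one vector;
- *locally uniformly rotund* (LUR): (2.1) implies $x_n-x_n'\to0$ whenever $\{x_n'\}$ is constant.

WUR implies URED, and each of the three implies strict convexity. See [12, 13] for these notions, and [12] for the duality between smoothness and convexity.

A retraction $Q:X\to C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in X$ and $t\ge0$.

We use three known results.

**Lemma 2.1** (Baillon; see [14, 15]) *A uniformly smooth space is reflexive, and every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.*

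**Lemma 2.2** ([16]) *Let $C$ be bounded and $S:C\to C$ nonexpansive. If $x_{n+1}=(1-\gamma_n)x_n+\gamma_nSx_n$ and $\sum\gamma_n(1-\gamma_n)=\infty$, then $x_n-Sx_n\to0$.*

**Lemma 2.3** ([2, Lemmas 2.5, 2.8 and 2.10]) *Let $X$ be $q$-uniformly smooth, and let $C_q$ satisfy $\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+C_q\|y\|^q$ for all $x,y$. Let $Q_C$ be a sunny nonexpansive retraction onto $C$. Let $A,B$ be $\alpha$- and $\beta$-inverse strongly accretive, and let $T$ be a $\delta$-strict pseudocontraction. Suppose that*
$$0<\lambda\le\Big(\frac{q\alpha}{C_q}\Big)^{\frac1{q-1}},\quad0<\mu\le\Big(\frac{q\beta}{C_q}\Big)^{\frac1{q-1}},\quad0<\theta<\min\Big\{1,\Big(\frac{q\delta}{C_q}\Big)^{\frac1{q-1}}\Big\},$$
*and that $F(G)\cap F(T)\neq\emptyset$. Then $S=((1-\theta)I+\theta T)G$ is nonexpansive and $F(S)=F(G)\cap F(T)$.*

The next three lemmas serve the positive results. The first is a weak form of the approximate affinity of nonexpansive mappings used by Browder [6] and Bruck [8].

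**Lemma 2.4** *Let $X$ be WUR, let $V_n:C\to C$ be nonexpansive, and let $\{y_n\},\{z_n\}\subset C$ be bounded. If $\|y_n-z_n\|-\|V_ny_n-V_nz_n\|\to0$, then for each $t\in(0,1)$,*
$$V_n((1-t)y_n+tz_n)-(1-t)V_ny_n-tV_nz_n\rightharpoonup0.$$

*Proof* Passing to subsequences, we may assume that $\|y_n-z_n\|\to d$. Put
$$w_n=V_n((1-t)y_n+tz_n),\qquad u_n=\frac{w_n-V_ny_n}{t},\qquad v_n=\frac{V_nz_n-w_n}{1-t}.$$
The expression in the lemma equals $t(1-t)(u_n-v_n)$. We have $\|u_n\|,\|v_n\|\le\|y_n-z_n\|$, which settles the case $d=0$.

Let $d>0$. Since $\|tu_n+(1-t)v_n\|\to d$, norming functionals of these vectors take values tending to $d$ at both $u_n$ and $v_n$. Hence $\|u_n\|,\|v_n\|\to d$ and $\|u_n+v_n\|\to2d$. After normalization, WUR gives $u_n-v_n\rightharpoonup0$. $\square$

The next proof starts from the standard device of locating a fixed point in an asymptotic center (cf. [15, 17]).

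**Lemma 2.5** *For each uniformly smooth space $X$ there is $\varrho\in(0,1)$ with the following property. Let $S:C\to C$ be nonexpansive, and let $\{z_n\}\subset C$ be bounded, with either* (a) *$z_n-Sz_n\to0$, or* (b) *$z_{n+1}=Sz_n$ for all $n$. Then some $p\in F(S)$ satisfies*
$$\liminf_{m,n\to\infty}\Big\|\frac{z_m+z_n}2-p\Big\|\le\varrho\,\inf_{c\in C}\limsup_n\|z_n-c\|.$$

*Proof* Choose $\tau\in(0,1)$ with $\rho_X(\tau)\le\tau/4$, and put $\varrho=1-\tau/4$. For $u,v\in X$ and $M=\max\{\|u\|,\|v\|\}$, we have
$$\|u+v\|\le\|u+\tau v\|+(1-\tau)M\le(3-\tau/2)M-\|u-\tau v\|.\tag{2.2}$$

Let $L$ be the limit along a free ultrafilter in case (a), and a Banach limit in case (b). The function $\varphi(c)=L_n\|z_n-c\|$ is continuous, convex and coercive on $C$, and $\varphi(Sc)\le\varphi(c)$. Its minimizers form a nonempty bounded closed convex $S$-invariant set. By Lemma 2.1, this set contains a fixed point $p$.

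Put $r=\varphi(p)$ and $u_n=z_n-p$. In both cases $L_n\big|\|u_n\|-r\big|=0$; in case (b) this holds because $\|u_n\|$ is nonincreasing. Therefore
$$L_mL_n\max\{\|u_m\|,\|u_n\|\}=r.$$
Since $p+\tau u_m\in C$, we also have $L_n\|u_n-\tau u_m\|=\varphi(p+\tau u_m)\ge r$. Now (2.2) gives $L_mL_n\|u_n+u_m\|\le2\varrho r$. The lemma follows, since $r\le\limsup_n\|z_n-c\|$ for every $c\in C$. $\square$

Reich [7] proved the following lemma for uniformly convex spaces with a Fréchet differentiable norm.

**Lemma 2.6** *Let $X$ be uniformly smooth and WUR. Let $S_n:C\to C$ be nonexpansive mappings with common fixed points $p_1,p_2$, and let $x_{n+1}=S_nx_n$. Then $\lim_n\langle x_n,j(p_1-p_2)\rangle$ exists.*

*Proof* Put $\ell=j(p_1-p_2)$, and let $a_-$ and $a_+$ be the lower and upper limits of $\ell(x_n-p_1)$. Choose $n_k<m_k$, with $n_k\to\infty$, along which $a_-$ and $a_+$ respectively are attained. For $t\in(0,1)$, put
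$$V_k=S_{m_k-1}\cdots S_{n_k},\qquad w_k=V_k(p_1+t(x_{n_k}-p_1)).$$
Since $\|x_n-p_1\|$ converges, Lemma 2.4 gives $\ell(w_k-p_1)\to ta_+$. Convexity, nonexpansiveness and Fréchet differentiability yield
$$\begin{aligned}\|p_1-p_2\|^2+2\ell(w_k-p_1)&\le\|w_k-p_2\|^2\\&\le\|p_1-p_2+t(x_{n_k}-p_1)\|^2\\&\le\|p_1-p_2\|^2+2t\ell(x_{n_k}-p_1)+o(t),\end{aligned}$$
with $o(t)$ independent of $k$. Thus $ta_+\le ta_-+o(t)$, and so $a_+=a_-$. $\square$

The remaining lemmas serve the counterexamples. Fix $\varepsilon\in(0,1/6]$, and let $H=L_2(\mathbb R)$, with closed unit ball $B_H$. Choose an even $C^\infty$ function $b$ of norm one that is positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,\infty)$. Write
$$b_s=b(\cdot-s),\qquad e_m=b_{2m},\qquad h_m=\langle h,e_m\rangle\quad(h\in H,\ m\in\mathbb Z).$$
The vectors $e_m$ are orthonormal, and the curve $s\mapsto b_s$ has bounded derivatives of all orders in $H$. Let $\kappa(x)=e^{-|x|}$, and let $D:H\to H$ be multiplication by $(1+\varepsilon\kappa^2)^{-1/2}$. Part (ii) below is a variant of the construction in [4].

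**Lemma 2.7**

(i) *For $r\in\{2,4\}$, the function $\omega_r(s)=\sum_m\langle b_s,e_m\rangle^r$ is smooth, positive, 2-periodic and nonconstant.*

(ii) *There is a nonexpansive $U:H\to B_H$ such that $F(UD)=\{0\}$ and*
$$\|UDb_s-b_{s+e^{-s}}\|\le e^{2-2s},\quad\forall s\ge0.\tag{2.3}$$

*Proof* The function $k(s)=\langle b_s,b_0\rangle$ is smooth and even. It is positive on $(-2,2)$ and zero elsewhere. The Cauchy–Schwarz inequality on $[0,1]$ gives $k(1)\le1/2$. Since $\omega_r(s)=\sum_mk(s-2m)^r$, we have $\omega_r(0)=1$ and $\omega_r(1)\le1/2$, and (i) follows.

The function $b$ is the integral of the indicators of its superlevel sets, which are intervals centered at zero. The overlap of two such intervals cannot increase as their centers are moved apart. So $k$ is nonincreasing on $[0,\infty)$, and $\|b_s-b_{s'}\|$ is a nondecreasing function of $|s-s'|$.

The function $s\mapsto s+e^{-s}$ is 1-Lipschitz on $[0,\infty)$. Hence
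$$0\mapsto0,\qquad b_s\mapsto b_{s+e^{-s}}\quad(s\ge0)$$
is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension to $H$. Let $U$ be this extension followed by the metric projection onto $B_H$.

For $h\ne0$ we have $\|UDh\|\le\|Dh\|<\|h\|$, so $F(UD)=\{0\}$. On the support of $b_s$,
$$0\le1-(1+\varepsilon\kappa^2)^{-1/2}\le\kappa^2\le e^{2-2s}.$$
Thus $\|Db_s-b_s\|\le e^{2-2s}$, which gives (2.3). $\square$

**Lemma 2.8** *Let $S:C\to C$ be nonexpansive, and let $\Gamma:[0,\infty)\to C$ be a $C^2$ curve with $\Gamma,\Gamma',\Gamma''$ bounded. Suppose that for some $c\in(0,1]$ and $M>0$,*
$$\|S\Gamma(s)-\Gamma(s+ce^{-s})\|\le Me^{-2s},\quad\forall s\ge0.\tag{2.4}$$
*Suppose also that $\ell\circ\Gamma$ is positive, periodic and nonconstant for some $\ell\in X^*$. If $\sum\alpha_n<\infty$ and $\sum\gamma_n=\infty$, then there is $u\in C$ such that, for the sequence (1.3) with $x_1=u$ and $f\equiv u$, the numbers $\ell(x_n)$ do not converge and $\inf_n\ell(x_n)>0$.*

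*Proof* For $s_1\ge0$, put $u=\Gamma(s_1)$ and $s_{n+1}=s_n+c\gamma_ne^{-s_n}$. Since $\sum\gamma_n=\infty$, we have $s_n\to\infty$, and hence $s_{n+1}-s_n\to0$.

By (2.4) and Taylor's formula, there is $M_1$, independent of $n$ and $s_1$, such that
$$\|(1-\gamma_n)\Gamma(s_n)+\gamma_nS\Gamma(s_n)-\Gamma(s_{n+1})\|\le M_1\gamma_ne^{-2s_n}$$
and $\|u-\Gamma(s_n)\|\le M_1\min\{1,ne^{-s_1}\}$. Put $d_n=\|x_n-\Gamma(s_n)\|$. Then $d_1=0$, and nonexpansiveness gives
$$d_{n+1}\le d_n+M_1\alpha_n\min\{1,ne^{-s_1}\}+M_1\gamma_ne^{-2s_n}.$$
Since $s_{n+1}-s_n\le1$,
$$\sum_n\gamma_ne^{-2s_n}=\frac1c\sum_ne^{-s_n}(s_{n+1}-s_n)\le\frac ec\int_{s_1}^\infty e^{-s}\,ds.$$
Together with dominated convergence for the terms containing $\alpha_n$, this shows that $\sup_nd_n\to0$ as $s_1\to\infty$.

The sequence $\ell(\Gamma(s_n))$ has both $\min\ell\circ\Gamma$ and $\max\ell\circ\Gamma$ as cluster points. These two numbers are positive and distinct, so every sufficiently large $s_1$ gives the conclusion. $\square$

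## 3 Main results

**Theorem 3.1** *For each $\varepsilon\in(0,1/6]$, there are a separable Hilbert space $(Z,|\cdot|)$, a norm satisfying $(1+3\varepsilon)^{-1/2}|z|\le\|z\|\le|z|$, and a nonexpansive self-mapping $S$ of $X=(Z,\|\cdot\|)$ with $F(S)=\{0\}$, such that the following hold.*

(i) *$X$ is 2-uniformly smooth, LUR and URED.*

(ii) *$I-S$ is not demiclosed at zero.*

(iii) *For all parameter sequences with $\sum\alpha_n<\infty$ and $\sum\gamma_n=\infty$, there is $u\in X$ such that the sequence (1.3) with $x_1=u$ and $f\equiv u$ does not converge weakly, and its closed convex hull does not contain $0$.*

*In particular, some orbit of $S$ has Cesàro means with no weak cluster point in $F(S)$.*

*Proof* First we define the norm through its dual. Let $Z=H\oplus_2\ell_2(\mathbb Z)\oplus_2\mathbb R$. For $\xi=(g,v,r)\in Z$, put $K\xi=(\kappa g,v,r)$. Define a quadratic mapping $P:Z\to\ell_4(\{*\}\cup\mathbb Z)$ by
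$$P(\xi)_*=|K\xi|^2,\qquad P(\xi)_m=2g_m(v_m+r).$$
Then $\|P(\xi)\|_4\le|\xi|^2+2\|g\|(\|v\|_2+|r|)\le3|\xi|^2$. Set
$$\|\xi\|_*^2=|\xi|^2+\varepsilon\|P(\xi)\|_4.\tag{3.1}$$

For $\sigma\in\ell_{4/3}(\{*\}\cup\mathbb Z)$, we have $\langle\sigma,P(\xi)\rangle=\langle M_\sigma\xi,\xi\rangle$, where
$$M_\sigma\xi=\sigma_*K^2\xi+\Big(\sum_m\sigma_m(v_m+r)e_m,\ (\sigma_mg_m)_m,\ \sum_m\sigma_mg_m\Big).\tag{3.2}$$
The operator $M_\sigma$ is self-adjoint on $Z$, so its norm is at most $3\|\sigma\|_{4/3}$. Moreover,
$$\|\xi\|_*^2=\max_{\|\sigma\|_{4/3}\le1}\langle(I+\varepsilon M_\sigma)\xi,\xi\rangle.\tag{3.3}$$
Each quadratic form in (3.3) dominates $\frac12|\xi|^2$. Hence $\|\cdot\|_*$ is a norm and $\|\cdot\|_*^2-\frac12|\cdot|^2$ is convex. It follows that
$$\Big\|\frac{\xi+\xi'}2\Big\|_*^2\le\frac{\|\xi\|_*^2+\|\xi'\|_*^2}2-\frac18|\xi-\xi'|^2.$$
Thus $\|\cdot\|_*$ has a modulus of convexity of power type 2. Its dual norm
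$$\|z\|=\sup\{\langle z,\xi\rangle:\|\xi\|_*\le1\}$$
is therefore 2-uniformly smooth, and it satisfies the stated bounds by (3.1).

Next we prove that $X$ is LUR and URED. Since $K$ is injective, $P(\xi)\ne0$ for $\xi\ne0$. So (3.1) is Fréchet differentiable at such $\xi$. Let $\sigma(\xi)$ be the norm-one functional that norms $P(\xi)$.

If $\xi=j(x)\neq0$, then $x$ is the gradient of $\frac12\|\cdot\|_*^2$ at $\xi$. The form with $\sigma=\sigma(\xi)$ attains the maximum in (3.3) at $\xi$, so
$$x=(I+\varepsilon M_{\sigma(\xi)})\xi.\tag{3.4}$$

Let $x_n,x_n'$ satisfy (2.1). Put $\xi_n=j(x_n)$ and $\xi_n'=j(x_n')$, and let $\zeta_n$ be the norm-one functional that norms $x_n+x_n'$. Both $\|\zeta_n+\xi_n\|_*$ and $\|\zeta_n+\xi_n'\|_*$ tend to 2. Uniform convexity of $\|\cdot\|_*$ gives $\xi_n-\xi_n'\to0$. By (3.4),
$$x_n-x_n'=\varepsilon M_{\nu_n}\xi_n+o(1),\qquad\nu_n=\sigma(\xi_n)-\sigma(\xi_n').\tag{3.5}$$
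After passing to a subsequence, one of two cases occurs.

*Case 1: $\inf_n\|P(\xi_n)\|_4>0$.* Since $P(\xi_n)-P(\xi_n')\to0$ and $\ell_4$ is uniformly smooth, $\nu_n\to0$. Hence $x_n-x_n'\to0$. If $\{x_n'\}$ is constant, this case always occurs, so $X$ is LUR.

*Case 2: $P(\xi_n)\to0$.* To prove URED, we may assume that $x_n-x_n'$ converges in norm, and we must show that the limit is zero. Write $\xi_n=(g^n,v^n,r^n)$. Since $K\xi_n\to0$, we have $v^n\to0$, $r^n\to0$, and
$$g_m^n=\langle\kappa g^n,e_m/\kappa\rangle\to0\quad\text{for each }m.$$
Put $a^n_m=(\nu_n)_mg^n_m$. By (3.2) and (3.5),
$$x_n-x_n'=\varepsilon\Big(0,\ a^n,\ \sum_ma_m^n\Big)+o(1).$$
Thus $a^n$ converges in $\ell_2$. It tends to zero coordinatewise, so $\|a^n\|_2\to0$. By Hölder's inequality,
$$\sum_m|a_m^n|\le\|a^n\|_\infty^{1/5}\sum_m|a_m^n|^{4/5}\le\|a^n\|_\infty^{1/5}\big(\|\nu_n\|_{4/3}\|g^n\|\big)^{4/5}\to0.$$
Hence $x_n-x_n'\to0$, and (i) is proved.

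Now we construct $S$ as a composition of three nonexpansive mappings. Define $\pi:X\to H$ by $\pi(h,y,t)=Dh$. For $g\in H$,
$$\|(Dg,0,0)\|_*^2=\|Dg\|^2+\varepsilon\|\kappa Dg\|^2=\|g\|^2.$$
So the adjoint of $\pi$ is an isometry, and $\pi$ is nonexpansive.

Define a continuous polynomial $R:H\to X$ by
$$R(h)=\Big(h,\ \frac\varepsilon4(h_m^4)_m,\ \frac\varepsilon4\sum_mh_m^4\Big).$$
For $h\in B_H$, take $\sigma_*=0$ and $\sigma_m=h_m^3$, so that $\|\sigma\|_{4/3}\le1$. With $\hat g=(g,0,0)$, formula (3.2) gives
$$R'(h)g=(I+\varepsilon M_\sigma)\hat g,\qquad\langle(I+\varepsilon M_\sigma)\hat g,\hat g\rangle=\|g\|^2.$$
The Cauchy–Schwarz inequality for the positive operator $I+\varepsilon M_\sigma$, together with (3.3), yields
$$\langle R'(h)g,\xi\rangle\le\|g\|\,\|\xi\|_*,\quad\forall\xi\in Z.$$
Therefore $R$ is nonexpansive on $B_H$. With $U$ from Lemma 2.7, the mapping
$$S=R\circ U\circ\pi$$
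is nonexpansive on $X$, and $S0=0$. If $z=(h,y,t)$ is fixed, then $h=UDh$. Hence $h=0$ and $z=R(0)=0$.

Finally, put $\Gamma(s)=R(b_s)$ and $\ell(h,y,t)=t$. The curve $\Gamma$ and its first two derivatives are bounded. Since $S\Gamma(s)=R(UDb_s)$, estimate (2.3) gives (2.4) with $c=1$. Also $\ell\circ\Gamma=\frac\varepsilon4\omega_4$. Lemmas 2.7 and 2.8 now give (iii). The choice $\gamma_n=1$ gives the assertion about Cesàro means.

By (2.4), $\Gamma(2m)-S\Gamma(2m)\to0$ as $m\to\infty$, whereas $\Gamma(2m)\rightharpoonup(0,0,\varepsilon/4)\ne0$. This proves (ii). $\square$

**Corollary 3.2** *Let $X$ and $S$ be as in Theorem 3.1, and assume (1.4). Then (1.3) converges weakly for every $x_1\in X$ and every contraction $f$ if and only if $\sum\alpha_n=\infty$. In that case it converges strongly.*

*Proof* If $\sum\alpha_n=\infty$, apply [2, Theorem 4.3] with $C=X$ and $T=I$. Otherwise apply Theorem 3.1, noting that (1.4) implies $\sum\gamma_n=\infty$. $\square$

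We now show that no such example exists if URED is strengthened to WUR.

**Theorem 3.3** *Let $X$ be uniformly smooth and WUR, and let $S:C\to C$ be nonexpansive. Then $I-S$ is demiclosed at zero.*

*Proof* Fix $x\in C$. Let $\mathcal A$ be the family of sequences $\{y_n\}\subset C$ with $y_n\rightharpoonup x$ and $y_n-Sy_n\to0$, and suppose that $\mathcal A\ne\emptyset$. Put
$$d=\inf\Big\{\limsup_n\|y_n-c\|:\{y_n\}\in\mathcal A,\ c\in C\Big\}.$$

First we show that $d\le\varrho d$. Take $\{y_n\}\in\mathcal A$ and $c\in C$. By Lemma 2.5(a), there are $p\in F(S)$ and $m_k,n_k\to\infty$ such that $z_k=\frac12(y_{m_k}+y_{n_k})$ satisfies
$$\lim_k\|z_k-p\|\le\varrho\limsup_n\|y_n-c\|.\tag{3.6}$$
Without uniform convexity, we do not know that $z_k-Sz_k\to0$. We correct $z_k$ by a resolvent, and use WUR to check that the weak limit is unchanged.

Choose $t_k\in(0,1)$ tending to zero so slowly that
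$$t_k^{-1}\big(\|y_{m_k}-Sy_{m_k}\|+\|y_{n_k}-Sy_{n_k}\|\big)\to0.$$
For $z\in C$, let $J_kz$ be the unique solution $w\in C$ of $w=t_kz+(1-t_k)Sw$. This equation shows that $J_k$ is nonexpansive and that
$$\|J_kz-z\|\le t_k^{-1}\|z-Sz\|.$$
In particular, $J_kp=p$, $J_ky_{m_k}-y_{m_k}\to0$ and $J_ky_{n_k}-y_{n_k}\to0$.

Put $w_k=J_kz_k$. Lemma 2.4 gives $w_k-z_k\rightharpoonup0$, so $w_k\rightharpoonup x$. Moreover,
$$\|w_k-p\|\le\|z_k-p\|,\qquad w_k-Sw_k=t_k(z_k-Sw_k)\to0.$$
Thus $\{w_k\}\in\mathcal A$, and (3.6) gives $d\le\varrho\limsup_n\|y_n-c\|$. Taking the infimum, we obtain $d\le\varrho d$, so $d=0$.

Finally, for any $\{y_n\}\in\mathcal A$ and $c\in C$, weak lower semicontinuity gives $\|x-c\|\le\limsup_n\|y_n-c\|$. Therefore
$$\|x-Sx\|\le2\limsup_n\|x-y_n\|\le4\limsup_n\|y_n-c\|.$$
Hence $\|x-Sx\|\le4d=0$. $\square$

**Theorem 3.4** *Let $X$ be uniformly smooth and WUR, and let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$. If $\sum\alpha_n<\infty$ and $\sum\gamma_n(1-\gamma_n)=\infty$, then every sequence generated by (1.3) converges weakly to a point of $F(S)$.*

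*Proof* Put $S_n=(1-\gamma_n)I+\gamma_nS$. First suppose that all $\alpha_n$ vanish. Lemma 2.2, applied to the intersection of $C$ with a large ball centered at a fixed point, gives $x_n-Sx_n\to0$. By Theorem 3.3, any two weak cluster points $p_1,p_2$ are fixed points. By Lemma 2.6,
$$\|p_1-p_2\|^2=\langle p_1,j(p_1-p_2)\rangle-\langle p_2,j(p_1-p_2)\rangle=0.$$
The sequence is bounded and $X$ is reflexive, so the sequence converges weakly.

In general, let $\eta<1$ be a Lipschitz constant of $f$, and let $p\in F(S)$. By induction,
$$\|x_n-p\|\le\max\Big\{\|x_1-p\|,\frac{\|f(p)-p\|}{1-\eta}\Big\}.$$
Hence $r_N=\sum_{n\ge N}\alpha_n\|f(x_n)-x_n\|\to0$. Since $x_{n+1}=S_nx_n+\alpha_n(f(x_n)-x_n)$,
$$\|x_{n+1}-S_n\cdots S_Nx_N\|\le r_N,\quad n\ge N.$$
By the first part, $S_n\cdots S_Nx_N\rightharpoonup p_N\in F(S)$ as $n\to\infty$. Every weak cluster point of $\{x_n\}$ lies within $r_N$ of $p_N$ for every $N$. It therefore equals $\lim_Np_N$, which belongs to $F(S)$. $\square$

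**Theorem 3.5** *Let $X$ be uniformly smooth and WUR, and let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$. For every $x\in C$, the means $\frac1n\sum_{k=0}^{n-1}S^kx$ converge weakly to a point of $F(S)$.*

*Proof* Intersecting with a ball centered at a fixed point, we may assume that $C$ is bounded. For a Banach limit $L$, define $\bar x_L\in C$ by $\ell(\bar x_L)=L_n\ell(S^nx)$ for all $\ell\in X^*$.

First we prove that $\bar x_L\in F(S)$. Suppose not. Since $X$ is strictly convex, $F(S)$ is closed and convex. So $\ell(\bar x_L)>\sup_{F(S)}\ell$ for some $\ell\in X^*$. By Theorem 3.3 and weak compactness, there is $\eta>0$ such that $\ell(y)\le\ell(\bar x_L)-\eta$ whenever $y\in C$ and $\|y-Sy\|\le\eta$.

Put $\Lambda(y)=L_n\ell(S^ny)$. Then $\Lambda(Sy)=\Lambda(y)$. Since residuals do not increase along orbits,
$$\|y-Sy\|\le\eta\quad\Longrightarrow\quad\Lambda(y)\le\Lambda(x)-\eta.\tag{3.7}$$

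Let $\tilde X$ be the ultrapower of $X$ along a free ultrafilter on $\mathbb N$. It has the same modulus of smoothness as $X$. The classes of sequences in $C$ form a bounded closed convex set $\tilde C$, on which $S$ induces a nonexpansive self-mapping $\tilde S$.

Let $\mathcal B\subset\tilde C$ consist of the classes of sequences $\{y_i\}\subset C$ with $\Lambda(y_i)\to\Lambda(x)$. Both $\mathcal B$ and $F(\tilde S)$ are nonempty. By (3.7), $\|\tilde y-\tilde S\tilde y\|\ge\eta$ on $\mathcal B$, so
$$d:=\operatorname{dist}(\mathcal B,F(\tilde S))\ge\eta/2.$$

Take $\tilde y\in\mathcal B$, represented by such a sequence $\{y_i\}$, and $\tilde p\in F(\tilde S)$, represented by $\{p_i\}\subset C$. Replacing $y_i,p_i$ by $S^{N_i}y_i,S^{N_i}p_i$ preserves both memberships and does not increase $\|\tilde y-\tilde p\|$. For fixed $a,b,i$, the distance $\|S^{n+a}y_i-S^{n+b}y_i\|$ is nonincreasing in $n$. Taking $N_i$ large, we may therefore assume that
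$$\|S^ay_i-S^by_i\|-\|S^{n+a}y_i-S^{n+b}y_i\|\le1/i\qquad(0\le a,b\le i,\ n\ge0).$$

Fix $a,b$, and put $y_i'=\frac12(S^ay_i+S^by_i)$. Lemma 2.4, applied with $V_i=S^{n_i}$ for an arbitrary sequence $\{n_i\}$, shows that
$$\sup_n\Big|\ell\Big(S^ny_i'-\frac{S^{n+a}y_i+S^{n+b}y_i}2\Big)\Big|\to0\quad(i\to\infty).$$
Hence $\Lambda(y_i')-\Lambda(y_i)\to0$. Thus $\frac12(\tilde S^a\tilde y+\tilde S^b\tilde y)\in\mathcal B$ for all $a,b$. Lemma 2.5(b), applied in $\tilde X$, gives
$$d\le\varrho\limsup_n\|\tilde S^n\tilde y-\tilde p\|\le\varrho\|\tilde y-\tilde p\|.$$
Taking the infimum gives $d\le\varrho d$, a contradiction.

Finally, every weak cluster point of the Cesàro means is of the form $\bar x_L$. Indeed, an ultrafilter limit of the averages along the relevant subsequence is a Banach limit. Any two cluster points $p_1,p_2$ are therefore fixed. By Lemma 2.6, $\langle S^nx,j(p_1-p_2)\rangle$ converges. So $j(p_1-p_2)$ takes the same value at $p_1$ and $p_2$, and $p_1=p_2$. $\square$

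**Remark 3.6** These results compare with earlier work as follows.

(i) For self-mappings in uniformly smooth spaces, Theorems 3.3–3.5 replace uniform convexity by WUR in the theorems of [6–8]. Theorem 3.1 shows that WUR cannot in turn be replaced by strict convexity, LUR, URED, or all three together.

(ii) The extension is proper. Let $\|\cdot\|_E$ be the norm on $\mathbb R^2$ with unit ball $\{(s,t):s^2+(|t|-\varepsilon)_+^2\le1\}$. It is not strictly convex, and its duality mapping is Lipschitz by (4.1) below. Give $L_4[0,1]\oplus\ell_2(\mathbb R^2)$ the norm
$$\|(g,(z_n))\|^2=\|g\|_4^2+\sum_{n\ge1}\big(\|z_n\|_E^2+n^{-1}|z_n|^2\big).$$
This space is 2-uniformly smooth. It is WUR, because (2.1) forces the difference to tend to zero in each summand. It is not uniformly convex, because the planar norms tend to $\|\cdot\|_E$. It fails Opial's condition, because it contains $L_4[0,1]$.

(iii) Our theorems do not contain those of [6–8, 10], which need less smoothness, and Browder's principle also covers non-self mappings. Nor is WUR necessary in each individual space: demiclosedness is automatic in finite dimensions.

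## 4 Applications

(I) *A system of variational inequalities and a strict pseudocontraction.*

**Theorem 4.1** *Under the hypotheses of Lemma 2.3, suppose that $X$ is WUR and that (1.4) holds. Then the sequence (1.3) with $S=((1-\theta)I+\theta T)G$ converges weakly to a point of $F(G)\cap F(T)$. No condition on $\sum\alpha_n$ is needed.*

*Proof* If $\sum\alpha_n=\infty$, convergence is strong by [2, Theorem 3.1]. Otherwise, (1.4) gives $\sum\gamma_n(1-\gamma_n)=\infty$, and Lemma 2.3 and Theorem 3.4 apply. $\square$

Taking $q=2$, $B=0$, $T=I$ and $\alpha_n=0$, we see that WUR can replace uniform convexity in the constant-step case of the theorem of Aoyama *et al.* [1].

(II) *A divergent projection method.*

The mapping in Theorem 3.1 is a general nonexpansive mapping. We now show that some extra hypothesis on $X$ is needed in Theorem 4.1 as well, even for a single variational inequality. The construction adapts to a smooth norm the familiar fact that graphs of 1-Lipschitz functions are nonexpansive retracts for the maximum norm.

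**Theorem 4.2** *There are a 2-uniformly smooth space $Y$, a closed convex sunny nonexpansive retract $C$ of $Y$, and a $\frac13$-inverse strongly accretive operator $A:C\to Y$ of order 2, with the following properties.*

(i) *The only solution of (1.1) is $0$.*

(ii) *Let $0<\lambda\le1$, $\sum\alpha_n<\infty$ and $\sum\gamma_n=\infty$. For some $u\in C$, the sequence*
$$x_1=u,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nQ_C(x_n-\lambda Ax_n)$$
*does not converge weakly, and its closed convex hull does not contain $0$.*

*Proof* Let $Y=H\oplus\mathbb R$ have the unit ball
$$\{(h,t):\|h\|^2+(|t|-\varepsilon)_+^2\le1\}.$$
Its norm is a nondecreasing function of $\|h\|$ and of $|t|$, and it equals $\|h\|$ when $|t|\le\varepsilon\|h\|$. Differentiating the defining function of the ball, we find on the unit sphere
$$j(h,t)=\frac{(h,s)}{1+\varepsilon|s|},\qquad s=\operatorname{sgn}(t)(|t|-\varepsilon)_+.\tag{4.1}$$
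So $j$ is Lipschitz on the sphere, and by homogeneity on $Y$. Hence $Y$ is 2-uniformly smooth. At every point, the first component of $j(h,t)$ is $\vartheta h$ for some $\vartheta\ge(1+\varepsilon)^{-1}\ge2/3$.

The function $\psi(h)=\varepsilon(\sum_mh_m^2)^{1/2}$ is convex and $\varepsilon$-Lipschitz. Put
$$C=\{(h,t):t\ge\psi(h)\},\qquad Q_C(h,t)=(h,\max\{t,\psi(h)\}).$$
Then $Q_C$ is a sunny retraction. The last coordinates of $Q_C(h,t)$ and $Q_C(h',t')$ differ by at most $\max\{|t-t'|,\varepsilon\|h-h'\|\}$. By the properties of the norm, $Q_C$ is nonexpansive.

With $V=UD$ from Lemma 2.7, define
$$A(h,t)=(h-Vh,\,1).$$
Let $x=(h,t)$, $x'=(h',t')$ and $g=(I-V)h-(I-V)h'$. Since $V$ is nonexpansive on $H$, we have $\langle g,h-h'\rangle\ge\frac12\|g\|^2$. Therefore
$$\langle Ax-Ax',j(x-x')\rangle\ge\tfrac13\|g\|^2=\tfrac13\|Ax-Ax'\|^2.$$

For $0<\lambda\le1$, put $V_\lambda=(1-\lambda)I+\lambda V$ and $S=Q_C(I-\lambda A)$. Then
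$$S(h,t)=\big(V_\lambda h,\ \max\{t-\lambda,\psi(V_\lambda h)\}\big),$$
and $S$ is nonexpansive by the monotonicity of the norm. A fixed point satisfies $h=Vh$, so $h=0$, and then $t=0$. Conversely, $S0=0$. Since $F(S)$ is the solution set of (1.1) (see [1]), this proves (i).

Finally, put $\Gamma(s)=(b_s,\psi(b_s))$. Its last coordinate $\varepsilon\sqrt{\omega_2(s)}$ is smooth, positive, periodic and nonconstant. Since $|\psi(V_\lambda b_s)-\psi(b_s)|\le2\varepsilon\lambda\le\lambda$, we have
$$S\Gamma(s)=(V_\lambda b_s,\psi(V_\lambda b_s)).$$
By (2.3) and Taylor's formula, $V_\lambda b_s=b_{s+\lambda e^{-s}}+O(e^{-2s})$. The mapping $h\mapsto(h,\psi(h))$ is an isometry of $H$ into $Y$, so (2.4) holds with $c=\lambda$. Lemma 2.8, with $\ell(h,t)=t$, gives (ii). $\square$

**Remark 4.3** Since $C_2\ge1$, the range $0<\lambda\le1$ includes every step allowed by Lemma 2.3 for $q=2$ and $\alpha=1/3$. Hence uniform convexity cannot simply be deleted from the theorem of [1] on (1.2). Likewise, $\sum\alpha_n=\infty$ cannot be deleted from [2, Theorem 3.1], even if the conclusion is reduced to weak convergence. Unlike the space in Theorem 3.1, $Y$ is not strictly convex. We do not know whether an example of the kind in Theorem 4.2 exists in a strictly convex space.
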